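# A universal upper bound on prediction errors after learning in Gaussian process regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much a Gaussian process predictor and its error bars suffer when the model is learned from the data. Cramér–Rao analysis bounds the loss from below. We bound it from above, for arbitrary means and kernels, with or without noise. For i.i.d. inputs, the relative errors of a model's predictive mean and variance are controlled by its deficit in log marginal likelihood plus its description length, divided by the sample size. The constant is absolute, and no smoothness, boundedness, identifiability or conditioning assumption is made. The bound is tight up to logarithmic factors. It implies that plug-in prediction is asymptotically efficient, with asymptotically exact error bars, whenever the true predictive variance decays like a power of the sample size. The number of hyperparameters may grow almost linearly.

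## 1 Introduction

Let a dataset $\mathcal D_N=\{x_i,y_i\}_{i=1}^N$ be generated by
$$y=f(x)+\varepsilon,$$
where $f$ is a Gaussian process (GP) and $\varepsilon$ is Gaussian noise, possibly zero. In practice the mean and covariance of $f$ are fitted to $\mathcal D_N$, usually by maximizing the marginal likelihood. The fitted model then supplies a prediction and an error bar at a test point $x_\star$.

Wågberg et al. (2017) showed that this learning step has a cost, and bounded it from below by a hybrid Cramér–Rao bound (HCRB). A lower bound can show that an error bar is too narrow, but it cannot show that one is wide enough. The correction term in the HCRB also accounts only for the parameters of the mean.

An upper bound is harder to obtain. The data come from a single realization, so the hyperparameters need not be consistently estimable. Without noise, the kernel matrix is nearly singular and the optimal error can be far below $1/N$.

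The contribution of this paper is an upper bound that holds in spite of both difficulties. It covers the predictor and its error bars, and it is measured on the scale of the true predictive variance. We use it to establish the validity of plug-in error bars, and we show that it is essentially tight.

## 2 Problem formulation and related work

A *model* $\theta$ consists of a measurable mean function $m_\theta$, a measurable covariance function $k_\theta$ and a noise variance $\sigma_\theta^2\ge0$, on a general input space $\mathcal X$. The data are generated by a model labelled $0$. We make two assumptions.

- The inputs $x_1,\dots,x_N,x_\star$ are i.i.d. from some distribution $\mu$, independently of the process and the noise.
- Under each model the covariance matrix of $\mathbf y=(y_1,\dots,y_N)$ is almost surely nonsingular, so that the marginal likelihood $p_\theta(\mathbf y)$ exists.

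In the usual matrix notation, model $\theta$ assigns to a new observation $y(x)$ the predictive mean and variance
$$\check f_\theta(x)=m_\theta(x)+\mathbf k^\top(\mathbf K+\sigma_\theta^2\mathbf I)^{-1}(\mathbf y-\mathbf m),\qquad v_\theta(x)=k_\theta(x,x)+\sigma^2_\theta-\mathbf k^\top(\mathbf K+\sigma_\theta^2\mathbf I)^{-1}\mathbf k .$$
Given the data, its mean-square error is
$$\mathrm{MSE}_\theta(x)=v_0(x)+\big(\check f_\theta(x)-\check f_0(x)\big)^2. \tag{1}$$
For a learned model $\hat\theta$, the second term is the cost of learning. It is the same whether the target is $y(x)$ or $f(x)$. Under an unbiasedness condition, the HCRB bounds its expectation from below by $\mathbf g^\top\mathbf M^{-1}\mathbf g$. Here $\mathbf g$ is the gradient of the predictor with respect to the mean parameters $\alpha$, and $\mathbf M$ is their Fisher information.

Write $s_i^2(x)$ for the true predictive variance given only the first $i$ observations, so that $s_N^2=v_0$. The next example shows why this quantity is needed.

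**Example 1.** Let $1\le b\le N/2$, and let $x=(x',x'')$ be standard normal in $\mathbb R^{N+b}\times\mathbb R^b$. Take
$$k(x,\tilde x)=x'^\top\tilde x',\qquad m_\alpha(x)=\alpha^\top x'',\qquad \sigma^2=0 .$$
Stack the training inputs as the rows of $\mathbf X'$ and $\mathbf X''$. Then $\mathbf K=\mathbf X'\mathbf X'^\top$, $\mathbf M=\mathbf X''^\top\mathbf K^{-1}\mathbf X''$ and $\mathbf g=x''-\mathbf X''^\top\mathbf K^{-1}\mathbf X'x'$. For $x\sim\mu$ and fixed training inputs,
$$\mathbf g\sim\mathcal N(0,\mathbf I+\mathbf M),\qquad s^2_{N-n}(x)\sim\chi^2_{b+n}. \tag{2}$$
Thus $v_0$ has average $b$, while $\mathbf g^\top\mathbf M^{-1}\mathbf g$ has average at least $b$. Learning even one parameter can double the error, however large $N$ is. A bound valid for every GP must therefore compare the cost with the variance at a somewhat smaller sample size.

Earlier work approaches the problem in several ways. Zimmerman and Cressie (1992) study approximations to the plug-in MSE. Stein (1988) proves that a *fixed* wrong covariance is asymptotically harmless if it defines an equivalent Gaussian measure, and Kirchner and Bolin (2022) give necessary and sufficient conditions for asymptotic optimality. Stein (1999, Ch. 6) discusses whether such conclusions hold for estimated covariances. Putter and Young (2001) obtain them under a contiguity hypothesis that includes the test point.

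There are also asymptotic results for particular families or regimes (Kaufman and Shaby, 2013; Bachoc, 2014; Qaqish et al., 2026). Wang (2026) controls cumulative plug-in prediction errors for parametric kernels with noisy observations.

The principle that models which cannot be told apart must predict alike is known as Jeffreys's law (Dawid, 1984; see also Blackwell and Dubins, 1962). Its classical forms concern limits or sums over sample sizes. Our goal is a version for a given $N$, and for a model chosen after seeing the data.

## 3 Bounding prediction errors by the marginal likelihood

Fix $\delta\in(0,1)$ and an integer $1\le n\le N$. Put $L=80\ln(2N/\delta)$ and $s=s_{N-n}$. With $a\wedge a'=\min(a,a')$, define
$$D_n(\theta)=\int 1\wedge\left\{\frac{(\check f_\theta(x)-\check f_0(x))^2}{L\,s^2(x)}+\frac{(v_\theta(x)-v_0(x))^2}{L^2s^4(x)}\right\}d\mu(x).$$
The symbols $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

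**Result 1.** *Let $\Theta$ be any countable set of models, with weights $\pi_\theta>0$ satisfying $\sum_\theta\pi_\theta\le1$. With probability at least $1-\delta$, simultaneously for all $\theta\in\Theta$,*
$$\boxed{\;D_n(\theta)\le\frac Cn\left[\ln\frac{p_0(\mathbf y)}{p_\theta(\mathbf y)}+2\ln\frac{44}{\pi_\theta\,\delta}\right].\;} \tag{3}$$

**Remarks:** First, (3) applies to any learning method, and $\Theta$ need not contain the true model. If $\Theta$ is finite and does contain it, maximum likelihood gives $D_n(\hat\theta)\le C\ln(2|\Theta|/\delta)/n$.

Second, take $n=N/2$ in this last bound. At a typical test point, the cost of learning is then at most of order $\ln N\,\ln|\Theta|/N$ times the error that the true model makes with half of the data. This holds however small that error is.

Third, the truncation at $1$ is necessary. Two means may differ by an arbitrary amount on a set of measure $1/N$, and with constant probability this set contains no training input.

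Fourth, the result is informative for a single wrong model $1$, since $\mathrm E\ln^+(p_0/p_1)\le \mathrm{E\,KL}(p_0\|p_1)+1$. It gives a finite-sample counterpart of Stein's theorem, with equivalence of measures replaced by a bound on the divergence at the observed inputs.

*Proof.* We construct an event $\Omega$ with $\Pr(\Omega)\ge1-\delta/2$, depending only on the inputs and the true model. We show that for an absolute constant $C_1$, every model $1$ and every integer $r\ge1$,
$$\mathrm E\Big[\sqrt{p_1/p_0}\;\mathbb 1_\Omega\,\mathbb 1\{D_n(1)>C_1r/n\}\Big]\le8e^{-r}. \tag{4}$$

This suffices, by an argument in the style of Barron and Cover (1991). Put $Z_\theta=nD_n(\theta)/C_1$. Since $\mathrm E\sqrt{p_\theta/p_0}\le1$, (4) gives
$$\mathrm E\big[\sqrt{p_\theta/p_0}\;\mathbb 1_\Omega\, e^{Z_\theta/2}\big]\le e^{1/2}\Big(1+8\sum_{r\ge1}e^{-r/2}\Big)\le22 .$$
By Markov's inequality, $\sum_\theta\pi_\theta\sqrt{p_\theta/p_0}\,e^{Z_\theta/2}\le44/\delta$ with probability at least $1-\delta$. Bounding each term by the sum and taking logarithms gives (3).

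Let $J=\lfloor n/5\rfloor$. Since $D_n\le1$, (4) is trivial for $r>J$ if $C_1\ge5$. So assume $1\le r\le J$. Attach an independent uniform label to each input. The inputs are then almost surely distinct, and the noise can be absorbed into the covariance function. Subtracting $m_0$, we may also assume that the true mean is zero.

**Step 1: Coordinates.** Let $\mathcal L$ be the space of finite linear combinations of the variables $y(x)$, and let $V_i$ be the span of $y(x_1),\dots,y(x_i)$. Let $K_0,K_1$ be the covariance forms of the two models on $\mathcal L$, and let $\gamma(u)$ be the mean of $u$ under model 1. Define
$$\Sigma=K_1+K_0,\qquad\Delta=K_1-K_0,\qquad\|u\|^2=\Sigma(u,u)+\gamma(u)^2 .$$
Norms of linear functionals are taken with respect to $\|\cdot\|$. By Cauchy–Schwarz,
$$\Delta(u,v)^2\le\Sigma(u,u)\,\Sigma(v,v). \tag{5}$$

Choose a $\Sigma$-orthonormal basis $e_1,\dots,e_N$ of $V_N$ that diagonalizes $K_1$. Put $\lambda_j=K_1(e_j,e_j)\in(0,1)$, $\eta_j=2\lambda_j-1$ and $\gamma_j=\gamma(e_j)$. The $e_j$ are independent under both models. Their laws are $\mathcal N(0,1-\lambda_j)$ under model 0 and $\mathcal N(\gamma_j,\lambda_j)$ under model 1. Completing the square gives $\sqrt{p_0p_1}=e^{-B}q$, where
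$$B=\frac14\sum_j\big[\gamma_j^2-\ln(1-\eta_j^2)\big]$$
and $q$ is the probability density under which
$$e_j=(1-\lambda_j)\gamma_j+\sqrt{2\lambda_j(1-\lambda_j)}\,\xi_j,\qquad \xi\sim\mathcal N(0,\mathbf I_N). \tag{6}$$

The left side of (4) is therefore the average over the inputs of $\mathbb 1_\Omega e^{-B}\Pr_q(D_n(1)>C_1r/n)$. Inputs with $B>r$ contribute at most $e^{-r}$. When $B\le r$,
$$\sum_j(\eta_j^2+\gamma_j^2)\le4r. \tag{7}$$
Call $j$ *extreme* if $|\eta_j|>1/2$. By (7), at most $16r$ indices are extreme.

**Step 2: Residuals at the last $J$ inputs.** Let $\zeta_x$ be the residual of $y(x)/(\sqrt L\,s(x))$ after $K_0$-orthogonal projection on $V_{N-4J}$. Let $\Omega$ be the event that the $K_0$-Gram matrix of $(\zeta_{x_i})_{i>N-4J}$ has all eigenvalues at most $1$. Lemma 1 in Appendix A gives $\Pr(\Omega)\ge1-\delta/2$.

Let $\Pi$ be the $\|\cdot\|$-orthogonal projection on $V_{N-J}$, and put $z_x=\zeta_x-\Pi\zeta_x$. The map $x\mapsto z_x$ depends only on the first $N-J$ inputs. Write $X$ for the last $J$ inputs. Let $\mathcal E$ be the event that $B\le r$ and that every finite list of linear functionals $\ell_a$ on $V_N$ satisfies
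$$\sum_{x\in X}\Big[1\wedge\sum_a\ell_a(z_x)^2\Big]\le C_2\Big(\sum_a\|\ell_a\|^2+r\Big). \tag{8}$$
We claim that, for a suitable absolute constant $C_2$,
$$\Pr\big(\Omega\cap\{B\le r\}\setminus \mathcal E\big)\le3e^{-r}. \tag{9}$$

Condition on the first $N-4J$ inputs and on the unordered set of the others. This determines $\Omega$ and $B$, and leaves the order of the last $4J$ inputs uniformly random. Suppose that $\Omega$ holds and $B\le r$. Let $\mathbf G$ be the $\|\cdot\|$-Gram matrix of the $4J$ residuals $\zeta_{x_i}$.

Consider $u=\sum c_i\zeta_{x_i}$ with $\gamma(u)=0$ and $\Sigma(u,e_j)=0$ for all extreme $j$. The other indices have $1-\lambda_j\ge1/4$, so
$$\|u\|^2\le4K_0(u,u)\le4\sum c_i^2 .$$
We imposed at most $17r$ linear constraints. Hence the span $W$ of the eigenvectors of $\mathbf G$ with eigenvalue above $4$ has dimension at most $17r$. Lemma 2 in Appendix A shows that, with probability at least $1-3e^{-r}$,
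$$\sum_{i>3J}(1\wedge w_i^2)\le C\Big(\sum_{i\le3J}w_i^2+r\Big)\qquad\text{for all }w\in W, \tag{10}$$
where the coordinates are numbered $1,\dots,4J$.

Given $\ell$, put $\ell'(u)=\ell(u-\Pi u)$, so that $\|\ell'\|\le\|\ell\|$. The vector $(\ell'(\zeta_{x_i}))_i$ equals $\mathbf G^{1/2}a$ for some $a$ with $|a|\le\|\ell\|$. It is therefore of the form $w+w'$, with $w\in W$ and $|w'|\le2\|\ell\|$. Its first $3J$ entries vanish, so $\sum_{i\le3J}w_i^2\le4\|\ell\|^2$. Its last $J$ entries are $\ell(z_x)$, $x\in X$. Now (10) gives
$$\sum_{x\in X}\big(1\wedge\ell(z_x)^2\big)\le C(\|\ell\|^2+r).$$

For a list, apply this to $\ell=\sum_ag_a\ell_a$ with independent standard normal $g_a$, and average. We have $\mathrm E\|\ell\|^2=\sum_a\|\ell_a\|^2$ and
$$\mathrm E\big[1\wedge\ell(z)^2\big]\ge\Pr(|g_1|\ge1)\Big[1\wedge\sum_a\ell_a(z)^2\Big].$$
This yields (8), and hence (9).

**Step 3: From the sample to $\mu$.** From now on, condition on the first $N-J$ inputs. The outcomes in $\mathcal E$ at which the conditional probability of $\mathcal E$ is below $e^{-r}$ have total probability at most $e^{-r}$. We discard them.

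Suppose a fixed function $\varphi:\mathcal X\to[0,1]$ satisfies $\sum_{x\in X}\varphi(x)\le a$ on $\mathcal E$. Since $e^{-t}\le1-t/2$ on $[0,1]$,
$$e^{-a-r}\le\mathrm E\exp\Big(-\sum_{x\in X}\varphi(x)\Big)\le\exp\Big(-\frac J2\int\varphi\,d\mu\Big).$$
Thus $\int\varphi\,d\mu\le2(a+r)/J$. Applying this to (8) gives
$$\int\Big[1\wedge\sum_a\ell_a(z_x)^2\Big]d\mu\le\frac CJ\Big(\sum_a\|\ell_a\|^2+r\Big) \tag{11}$$
for all bounded functionals on $\mathcal L$ for which $\ell_a(z_x)$ is measurable in $x$. Statement (11) is deterministic given the first $N-J$ inputs. It may therefore be used with functionals that depend on $X$ and $\mathbf y$.

We need a second application. On $\mathcal E$, suppose that $t$ points $x\in X$ have $\|z_x\|^2>2C_2$. Apply (8) to the $t$ functionals $\langle\cdot,z_x\rangle/\|z_x\|^2$. This gives $t\le t/2+C_2r$, so $t\le2C_2r$. At the other points of $X$, since $z_x\in V_N$,
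$$\Delta(z_x,z_x)^2\le2C_2\sum_j\Delta(z_x,e_j)^2 .$$
On $V_N$, the functional $\Delta(\cdot,e_j)$ has norm at most $|\eta_j|$. So by (7) and (8), the function
$$\varphi_0(x)=\max\big\{\mathbb 1\{\|z_x\|^2>2C_2\},\;1\wedge\Delta(z_x,z_x)^2\big\}$$
has sum at most $Cr$ over $X$, on $\mathcal E$. Hence
$$\int\varphi_0\,d\mu\le Cr/J. \tag{12}$$

**Step 4: Covariances between a new point and the data.** The functionals $\Delta(\cdot,e_j)$ are small on $V_N$ but need not be small on $\mathcal L$, so (11) does not control them. We treat them by inserting $r$ extra inputs.

For a finite set $Y$ of inputs, let $V(Y)$ be the span of $V_{N-J}$ and of $y(x)$, $x\in Y$. Define
$$\psi_Y(x)=1\wedge\sup\{\Delta(z_x,v)^2:\ v\in V(Y),\ \Sigma(v,v)\le1\}.$$
This function increases with $Y$, and $\psi_X(x)=1\wedge\sum_j\Delta(z_x,e_j)^2$.

Let $Y$ consist of $X$ and $r$ fresh draws $\tilde x_1,\dots,\tilde x_r$ from $\mu$. Extend $e_1,\dots,e_N$ to a $\Sigma$-orthonormal basis of $V(Y)$, modulo null vectors. At most $r$ vectors $e$ are added, and each $\Delta(\cdot,e)$ has norm at most $1$ by (5). On $\mathcal E$, (7) and (8) now give $\sum_{x\in X}\psi_Y(x)\le6C_2r$. With $C_3=6C_2+1$, the event $\mathcal E$ therefore implies the event
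$$\mathcal E'=\Big\{\sum_{x\in Y}\psi_Y(x)\le C_3r\Big\}.$$

Both $\mathcal E'$ and $\psi_Y$ are symmetric in the $J+r$ points of $Y$. We use monotonicity, and then average over the at least $J^r$ ordered choices of $r$ distinct points of $Y$:
$$\mathrm E\Big[\mathbb 1_{\mathcal E}\Big(\int\psi_X\,d\mu\Big)^r\Big]=\mathrm E\Big[\mathbb 1_{\mathcal E}\prod_{i=1}^r\psi_X(\tilde x_i)\Big]\le\mathrm E\Big[\mathbb 1_{\mathcal E'}\prod_{i=1}^r\psi_Y(\tilde x_i)\Big]\le\Big(\frac{C_3r}J\Big)^r .$$
By Markov's inequality, $\int\psi_X\,d\mu\le eC_3r/J$ on $\mathcal E$, outside an event of probability at most $e^{-r}$. We discard that event too.

Put
$$A(x)=\sum_j\big[\Delta(z_x,e_j)^2+\eta_j^2\,\Sigma(z_x,e_j)^2\big].$$
Each $\Sigma(\cdot,e_j)$ has norm at most $1$ on $\mathcal L$. The bound on $\psi_X$, together with (7) and (11), yields
$$\int(1\wedge A)\,d\mu\le Cr/J. \tag{13}$$

**Step 5: The predictive variances.** For $u\in\mathcal L$, let $h(u)$ be the conditional mean of $u$ given $\mathbf y$ under model 1, minus that under model 0. Let $\omega(u)$ be the corresponding difference of conditional variances. Neither changes when an element of $V_N$ is added to $u$. Therefore
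$$D_n(1)=\int1\wedge\{h(z_x)^2+\omega(z_x)^2\}\,d\mu .$$
Gaussian conditioning gives
$$h(u)=\gamma(u)+\sum_j\Big[K_1(u,e_j)\frac{e_j-\gamma_j}{\lambda_j}-K_0(u,e_j)\frac{e_j}{1-\lambda_j}\Big],$$
$$\omega(u)=\Delta(u,u)-\sum_j\Big[\frac{K_1(u,e_j)^2}{\lambda_j}-\frac{K_0(u,e_j)^2}{1-\lambda_j}\Big].$$
Substituting (6), we get $h=h_0+\sum_{j\ge1}\xi_jh_j$, where
$$h_0(u)=\gamma(u)-\sum_j\gamma_j\Sigma(u,e_j),$$
$$h_j(u)=\sqrt{\tfrac{2(1-\lambda_j)}{\lambda_j}}\,K_1(u,e_j)-\sqrt{\tfrac{2\lambda_j}{1-\lambda_j}}\,K_0(u,e_j)=\sqrt{\tfrac2{1-\eta_j^2}}\,\big[\Delta(u,e_j)-\eta_j\Sigma(u,e_j)\big].$$
The Cauchy–Schwarz and Bessel inequalities, together with (7), give
$$h_0(u)^2\le(1+4r)\|u\|^2,\qquad\sum_{j\ge1}h_j(u)^2\le2K_1(u,u)+2K_0(u,u)\le2\|u\|^2. \tag{14}$$

Let $F(x)=\sum_{j\ge1}h_j(z_x)^2$. The non-extreme indices contribute at most $\frac{16}3A(x)$. The extreme ones give at most $16r$ functionals of squared norm at most $2$. By (11) and (13),
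$$\int(1\wedge F)\,d\mu\le Cr/J. \tag{15}$$

Expanding the squares in $\omega$ gives the identity
$$\omega(u)=\Delta(u,u)-\sum_j\Big[2\Sigma(u,e_j)\Delta(u,e_j)-\eta_j\Sigma(u,e_j)^2-\tfrac12\eta_jh_j(u)^2\Big].$$
Hence
$$|\omega(z_x)|\le|\Delta(z_x,z_x)|+3\|z_x\|\sqrt{A(x)}+F(x)/2 .$$
By (12), (13) and (15), $\int(1\wedge\omega(z_x)^2)\,d\mu\le Cr/J$.

**Step 6: The predictive means.** Put $\mathbf h(x)=(h_j(z_x))_{j=1}^N$ and $\Gamma=\int_{\{F\le1\}}\mathbf h\mathbf h^\top d\mu$. By (15), both $\operatorname{tr}\Gamma$ and $\mu(F>1)$ are at most $Cr/J$. Let $\mathbf P$ be the projection on the $r$ leading eigenvectors of $\Gamma$. Then $(\mathbf I-\mathbf P)\Gamma$ has operator norm at most $\operatorname{tr}\Gamma/r$.

For a positive semidefinite matrix $\mathbf S$, Lemma 1 of Laurent and Massart (2000) implies
$$\Pr\big(\xi^\top\mathbf S\xi>2\operatorname{tr}\mathbf S+3r\|\mathbf S\|_{\rm op}\big)\le e^{-r}.$$
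So, with $q$-probability at least $1-2e^{-r}$,
$$|\mathbf P\xi|^2\le5r\qquad\text{and}\qquad\xi^\top(\mathbf I-\mathbf P)\Gamma\xi\le5\operatorname{tr}\Gamma .$$
In that case (14) shows that $\ell=h_0+\sum_j(\mathbf P\xi)_jh_j$ has squared norm at most $Cr$. By (11),
$$\int(1\wedge h(z_x)^2)\,d\mu\le\mu(F>1)+2\int(1\wedge\ell(z_x)^2)\,d\mu+2\xi^\top(\mathbf I-\mathbf P)\Gamma\xi\le Cr/J .$$

Since $J\ge n/10$, this gives $D_n(1)\le C_1r/n$. The exceptions in Steps 1, 2, 3, 4 and 6 contribute at most $(1+3+1+1+2)e^{-r}$ to the left side of (4). ∎

## 4 Consequences and examples

### 4.1 Validity of the plug-in error bars

In the next result the models and $\mu$ may depend on $N$.

**Result 2.** *Let $\hat\theta\in\Theta$ be learned from $\mathcal D_N$. Suppose that*
$$\ln^+\frac{p_0(\mathbf y)}{p_{\hat\theta}(\mathbf y)}+\ln\frac1{\pi_{\hat\theta}}=O_P(R_N),\qquad\frac{s^2_{\lceil N/2\rceil}(x_\star)}{s_N^2(x_\star)}=O_P(\kappa_N), \tag{16}$$
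*where $1\le R_N=o(N)$ and $\kappa_N\ge1$. Then*
$$\frac{\mathrm{MSE}_{\hat\theta}(x_\star)}{v_0(x_\star)}=1+O_P\Big(\kappa_N\ln N\cdot\frac{R_N}N\Big),\qquad\frac{v_{\hat\theta}(x_\star)}{v_0(x_\star)}=1+O_P\Big(\kappa_N\ln N\sqrt{\frac{R_N}N}\Big). \tag{17}$$
*If the last rate tends to zero, then for each $t>0$ the conditional probability that $\check f_{\hat\theta}\pm t\sqrt{v_{\hat\theta}}$ covers $y(x_\star)$, given $\mathcal D_N$ and $x_\star$, converges in probability to its nominal value.*

*Proof.* Apply Result 1 with $n=\lfloor N/2\rfloor$ and a small fixed $\delta$. Then apply Markov's inequality over the independent point $x_\star$. With probability at least $1-3\delta$, the integrand of $D_n(\hat\theta)$ at $x_\star$ is at most $R_N/N$ times a constant depending on $\delta$. For large $N$ the truncation is inactive, and (17) follows from (1) and (16). The coverage statement follows because $y(x_\star)$ is conditionally $\mathcal N(\check f_0(x_\star),v_0(x_\star))$. ∎

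**Remarks:** Let $\Theta$ be finite and contain the true model. Then maximum likelihood satisfies the first condition in (16) with $R_N=1+\ln|\Theta|$. So does a posterior draw under the uniform hyperprior, since the models with $p_\theta<\epsilon p_0/|\Theta|$ have posterior mass at most $\epsilon$.

The second condition concerns only the true model and $\mu$. When these are fixed, it holds in each of the following cases.

**(a) Any kernel, with noise.** The ratio is at most $1+k_0(x_\star,x_\star)/\sigma_0^2$, so $\kappa_N=1$.

**(b) Matérn-type kernels, without noise.** Let $\mu$ have a density on $\mathbb R^d$. Let $k_0$ be stationary, with spectral density between two positive multiples of $(1+|\omega|^2)^{-\nu-d/2}$, where $\nu>0$. Then $\kappa_N=1$, as shown in Appendix B.

**(c) Any process with a power-law learning curve.** If $\ln s_N^2(x_\star)/\ln N$ converges in probability to a finite constant, then $\kappa_N=N^\epsilon$ works for every $\epsilon>0$.

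The error bars are thus asymptotically exact when $R_N=o(N/\ln^2N)$ in cases (a) and (b). In case (c), it suffices that $R_N\le N^{1-\epsilon}$ for some $\epsilon>0$.

### 4.2 Continuous hyperparameters

A continuous family can be discretized. The regularity needed for this enters the bound only through a logarithm.

**Result 3.** *Fix $a>0$, and let $\Theta\subset[-N^a,N^a]^p$ contain the true model, where $p\ln N=o(N)$. Assume the second condition in (16), and also the following.*

- *The quantities $m_\theta$, $k_\theta$ and $\sigma_\theta^2$ are bounded by $N^a$ and are $N^a$-Lipschitz in $\theta$ for the maximum norm, uniformly in the inputs.*
- *With probability tending to one, the covariance matrix of $(\mathbf y,y(x_\star))$ has all eigenvalues at least $N^{-a}$, for every $\theta\in\Theta$.*

*Then every estimate with $p_{\hat\theta}(\mathbf y)\ge p_0(\mathbf y)$, including a maximum likelihood estimate, satisfies the conclusions of Result 2 with $R_N=p\ln N$.*

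*Proof.* With probability tending to one, the eigenvalue bound holds and $|\mathbf y|\le N^{a+1}$. For $N\times N$ matrices $\mathbf S,\mathbf S'\succeq N^{-a}\mathbf I$,
$$\|\mathbf S^{-1}-\mathbf S'^{-1}\|_{\rm op}\le N^{2a}\|\mathbf S-\mathbf S'\|_{\rm op},\qquad|\ln\det\mathbf S-\ln\det\mathbf S'|\le N^{a+1}\|\mathbf S-\mathbf S'\|_{\rm op}.$$
So $\ln p_\theta(\mathbf y)$, $\check f_\theta(x_\star)$ and $v_\theta(x_\star)$ are $N^{a'}$-Lipschitz in $\theta$, with $a'$ depending only on $a$.

Round $\hat\theta$ to a fixed net in $\Theta$ of mesh $N^{-a'-a-1}$, which has $N^{O(p)}$ points. Each of the three quantities changes by at most $N^{-a-1}$. Result 2 applies to the rounded estimate, with uniform weights on the net. The rounding errors are negligible in (17), because $v_0(x_\star)\ge N^{-a}$. ∎

**Example 2.** Take any sum of squared-exponential, periodic and rational quadratic kernels, with a linear or sinusoidal mean. Let the inputs be bounded, and let all hyperparameters range over a compact set on which the scale, shape and noise parameters are positive. If the true model is in this family, Result 3 gives a relative cost of learning of $O_P(\ln^2N/N)$. No parameter has to be identifiable. For larger noisy families that meet the conditions, the error bars remain asymptotically exact as long as $p=o(N/\ln^3N)$.

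**Example 3.** Consider noise-free Matérn data in any dimension, with a bounded input density. Learn the variance, length scales and smoothness jointly, over a compact set of positive values. Differentiating the spectral density gives the Lipschitz condition, and Appendix B gives the eigenvalue condition. The optimal error is of order $N^{-2\nu/d}$, and learning adds only $O_P(N^{-1-2\nu/d}\ln^2N)$.

### 4.3 Tightness of the bound

We return to Example 1. It shows that the rate $\ln|\Theta|/n$ for the predictor cannot be improved by any method, apart from the factor $L$.

**Result 4.** *For all $1\le b\le n\le N/2$ there are $2^b$ models with the following property. For every predictor $\hat f$, under one of these models,*
$$\int1\wedge\frac{(\hat f-\check f_0)^2}{s^2_{N-n}}\,d\mu\ge c\,\frac bn$$
*with probability at least $1/8$.*

*Proof.* In Example 1, put $\mathbf R=\mathbf X''^\top\mathbf X''$. Then $\mathbf M=\mathbf R^{1/2}\mathbf W^{-1}\mathbf R^{1/2}$, where $\mathbf W$ is a standard $b\times b$ Wishart matrix with $2b$ degrees of freedom (Muirhead, 1982, Thm. 3.2.11). Such a matrix with $t\ge2b$ degrees of freedom has its eigenvalues in $[ct,Ct]$ with probability at least $3/4$ (Davidson and Szarek, 2001). Applying this to $\mathbf R$ and $\mathbf W$, the eigenvalues of $\mathbf M$ lie in $[cN/b,CN/b]$ with probability at least $1/2$. Fix such inputs.

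Let $\rho=\epsilon b/\sqrt N$, for a small absolute constant $\epsilon$. By a volume comparison, the ball of radius $\rho$ in $\mathbb R^b$ contains $2^b$ points $\alpha$ at mutual distances at least $\rho/2$. These points define the models.

Let $\Lambda_\alpha$ be the likelihood ratio of model $\alpha$ against the zero-mean model. Under the latter, $\mathrm E\Lambda_\alpha^2=\exp(\alpha^\top\mathbf M\alpha)\le e^{C\epsilon^2b}$. Any rule for identifying $\alpha$ therefore has average success probability at most
$$2^{-b}\,\mathrm E\max_\alpha\Lambda_\alpha\le2^{-b}\Big(\sum_\alpha\mathrm E\Lambda_\alpha^2\Big)^{1/2}\le2^{-b/2}e^{C\epsilon^2b/2}\le\frac34 .$$

By (2), the predictions of two distinct models at $x\sim\mu$ differ by a centered normal variable with variance at least $cb$. Its square exceeds a smaller multiple of $b$ with probability at least $3/4$. Also $s^2_{N-n}(x)\le4n$ with probability at least $1/2$. The predictors are thus separated by $c\sqrt{b/n}$ in the metric
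$$\Big(\int1\wedge\frac{(f-f')^2}{s^2_{N-n}}\,d\mu\Big)^{1/2}.$$
If $\hat f$ is closer than half this separation to the true predictor, choosing the nearest model identifies $\alpha$. Averaged over $\alpha$ and the inputs, this fails with probability at least $\frac12\cdot\frac14$. ∎

With $b=n=1$, no predictor is efficient under both models. Some condition on the learning curve, such as the one in (16), is therefore necessary.

## 5 Discussion

A Gaussian model that nearly matches the true marginal likelihood also nearly matches the true predictions and error bars. Result 1 quantifies this at each sample size, for arbitrary kernels. It complements the HCRB by bounding the cost of learning all hyperparameters from above.

The results have three limits.

- They bound the conditional MSE at test points drawn like the training inputs. They do not cover extrapolation, where the HCRB correction can be large.
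- With noise, the variance statements concern a new observation. Error bars for the latent $f$ need further assumptions, since a model may assign a white component to either $f$ or $\varepsilon$ without changing the likelihood.
- We do not know whether the logarithmic factor $L$ can be removed.

## Appendix A: Two sampling lemmas

The first lemma is a standard argument from the analysis of Nyström approximation (cf. Gittens, 2011). It uses the following matrix Chernoff bound (Tropp, 2011, Thm. 2.2). Sample without replacement from a finite list of positive semidefinite $d\times d$ matrices of norm at most $U$. If the sum of the sample has expectation $\beta\mathbf I$, then its smallest eigenvalue exceeds $\beta/2$ with probability at least $1-d\,e^{-\beta/(8U)}$.

**Lemma 1.** *The event $\Omega$ of Step 2 has probability at least $1-\delta/2$.*

*Proof.* Work with the inner product $K_0$. For each of the last $5J$ inputs, let $a_i$ be the residual of $y(x_i)/s(x_i)$ after projection on $V_{N-n}$. These are unit vectors. Put $\mathbf A=\sum a_ia_i^\top$, acting on their span. The vectors $\sqrt L\,\zeta_{x_i}$ are obtained from the $a_i$ by projecting out a space that contains the first $J$ of them. It suffices to show that $v^\top\mathbf Av\le L$ for every unit vector $v$ orthogonal to those $J$ vectors.

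This is immediate if $L\ge5J$. Otherwise, condition on everything except the order of the last $5J$ inputs. The matrices
$$(\mathbf A+L\mathbf I)^{-1/2}\Big(a_ia_i^\top+\frac L{5J}\mathbf I\Big)(\mathbf A+L\mathbf I)^{-1/2}$$
sum to $\mathbf I$ and have norm at most $2/L$. The first $J$ of them form a sample with $\beta=1/5$. Outside an event of probability at most $5Je^{-L/80}\le\delta/2$,
$$\sum_{\text{first }J}a_ia_i^\top+\frac L5\mathbf I\succeq\frac1{10}(\mathbf A+L\mathbf I).$$
Evaluating both sides at $v$ gives the claim. ∎

The second lemma combines three known devices: the leverage-score identity used by Cohen et al. (2015), the forward and backward martingales of Aden-Ali et al. (2023), and Gaussian perturbation as in Audibert and Catoni (2011).

**Lemma 2.** *Let $W\subset\mathbb R^{4J}$ be a subspace of dimension at most $17r$, and permute the coordinates uniformly at random. Then (10) holds with probability at least $1-3e^{-r}$.*

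*Proof.* For a set $I$ of coordinates and $i\notin I$, put
$$\tau_i(I)=1\wedge\sup\Big\{w_i^2:\ w\in W,\ \sum_{k\in I}w_k^2\le1\Big\}.$$
This decreases as $I$ grows. If the supremum equals $t\in[0,\infty]$, then the leverage score of $i$ within $I\cup\{i\}$ is $t/(1+t)\ge\tau_i(I)/2$. Leverage scores sum to at most $\dim W$. Hence $\sum_{i\in I}\tau_i(I\setminus\{i\})\le34r$ for every $I$.

Write $[k]=\{1,\dots,k\}$. We first bound $T=\sum_{i>2J}\tau_i([2J])$. Let $Z_k=\tau_k([k-1])$ for $J<k\le2J$.

Reveal the permutation backwards. Given the positions above $k$, the mean of $Z_k$ is at most $34r/J$, and $Z_k$ is known once position $k$ is revealed. Since $e^z\le1+2z$ on $[0,1]$, we get $\mathrm E\exp(\sum Z_k)\le e^{68r}$.

Now reveal it forwards. The mean $\bar Z_k$ of $Z_k$ given the positions below $k$ satisfies
$$\bar Z_k\ge\frac1{4J}\sum_{i\ge k}\tau_i([k-1])\ge\frac T{4J}.$$
Since $e^{-z}\le1-z/2$ on $[0,1]$, we also have $\mathrm E\exp(\sum(\bar Z_k/2-Z_k))\le1$. Two applications of Markov's inequality show that, with probability at least $1-2e^{-r}$,
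$$T/8\le\sum Z_k+r\le70r. \tag{18}$$

Next, condition on the first $2J$ positions. If $i>2J$ and $\tau_i([2J])<1$, there is a vector $c_i\in\mathbb R^{2J}$ with $|c_i|^2=\tau_i([2J])$ and $w_i=c_i^\top w_{[2J]}$ for all $w\in W$. For the remaining $i>2J$, of which there are at most $T$, put $c_i=0$. Define
$$U(v)=\sum_{i>3J}1\wedge(c_i^\top v)^2,\qquad U'(v)=\sum_{2J<i\le3J}1\wedge(c_i^\top v)^2 .$$

Swapping positions $i$ and $i+J$ independently at random, for $2J<i\le3J$, preserves the distribution. For $a,a'\in[0,1]$ we have $e^{a/4-a'}+e^{a'/4-a}\le2$, by convexity and a check of the four corners. Hence $\mathrm E\exp(U(v)/4-U'(v))\le1$ for each fixed $v$.

Let $g$ be standard normal in $\mathbb R^{2J}$. By Fubini's theorem and Markov's inequality, $\mathrm E_g\exp(U(g)/4-U'(g))\le e^r$ with probability at least $1-e^{-r}$. Shifting $g$ and applying Jensen's inequality gives, for all $v$ at once,
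$$\mathrm E_g\big[U(v+g)/4-U'(v+g)\big]\le|v|^2/2+r .$$
Since $\sum|c_i|^2\le T$, we also have
$$U(v)\le2\,\mathrm E_gU(v+g)+2T,\qquad\mathrm E_gU'(v+g)\le2U'(v)+2T .$$
Combining these yields $U(v)\le16U'(v)+4|v|^2+18T+8r$. Take $v=w_{[2J]}$, add $T$ for the omitted coordinates, and use (18). ∎

## Appendix B: Predictive variance for Matérn-type kernels

The following estimates are standard in kernel interpolation. Constants here may depend on the kernel and on $d$.

*Lower bound.* Suppose that no input lies within distance $\rho\le1$ of $x$. A smooth bump of height $1$ and radius $\rho$, centered at $x$, vanishes at the inputs. Its squared norm in the reproducing kernel Hilbert space $H^{\nu+d/2}(\mathbb R^d)$ is at most $C\rho^{-2\nu}$. The predictive variance is the supremum of $g(x)^2$ over unit-norm functions $g$ that vanish at the inputs. Hence $s_N^2(x)\ge c\rho^{2\nu}$.

*Upper bound.* Fix an integer $l>\nu$ and a finite set $\{t_j\}$ that is unisolvent for polynomials of degree below $l$. Fix a sufficiently small $\epsilon>0$. Suppose that $\rho\le1$ and that each ball of radius $\epsilon\rho$ around $x+\rho t_j$ contains an input. Polynomial interpolation from these inputs to $x$ has bounded weights. By Taylor's theorem, its error on the function $e^{i\omega^\top x}$ is at most $C(1\wedge|\rho\omega|^l)$. Squaring and integrating against the spectral density bounds the predictive variance by $C\rho^{2\nu}$.

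*Random inputs.* Almost every $x_\star$ is a Lebesgue point at which the density of $\mu$ is positive. Take $\rho=tN^{-1/d}$ and let $N\to\infty$. The hypothesis of the lower bound holds with limiting probability close to one when $t$ is small. The hypothesis of the upper bound holds for the first $\lceil N/2\rceil$ inputs with limiting probability close to one when $t$ is large. Both variances in (16) are therefore of exact order $N^{-2\nu/d}$ in probability.

*Eigenvalues.* If the density is bounded, all $N+1$ inputs are $N^{-3/d}$-separated with probability tending to one. By the lower bound, every leave-one-out variance is then at least $cN^{-6\nu/d}$, uniformly over a compact set of Matérn parameters. These variances are the reciprocals of the diagonal entries of the inverse covariance matrix. Bounding the norm of that inverse by its trace gives the eigenvalue condition of Result 3.
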